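# Positive Definite Windows and the Global Solution of the Regularized Structured Total Least Squares Problem for Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized structured total least squares (RSTLS) problem corrects an uncertain blur while it restores the image. The problem is nonconvex. Beck, Ben-Tal and Kanzow solved it globally when each eigenvalue of the blur is corrected independently, which makes the correction as large as the image. We consider corrections confined to a window, with a variance assigned to each entry, and we allow any linear observation of the blurred image. This covers missing pixels and the rectangular banded Toeplitz matrices of unknown boundary conditions. The regularizer is quadratic and is diagonalized by the same transform as the blur.

Suppose that the variances form a *positive definite* sequence and that the nominal transfer function has positive real part. We prove that the optimal correction is then unique, that it is given by a semidefinite program, and that a gradient method started at zero converges to it linearly. Nothing is assumed about the image or the noise level. Under the same conditions the constrained problem has no duality gap. For the same nominal blurs, the problem with an unweighted cubic window in $d$ dimensions can be approximated within a factor $2^d+1$.

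Both conditions are sharp. With pixelwise weights on the residual, the problem is NP-hard for *every* fixed window profile (even, and continuous on a convex support) that is not positive definite. It is NP-hard for every such profile, positive definite or not, if the real part of the transfer function may be slightly negative.

## 1 Introduction

In image deblurring, the matrix of the system $Ax\approx b$ is built from a point spread function (PSF) that is known only approximately. The regularized structured total least squares (RSTLS) approach estimates the image together with a correction of the matrix:

$$\min_{E\in\mathcal L,\ x}\ \|E\|^2+\|(A+E)x-b\|^2+\rho\|Lx\|^2 .$$

Here $\mathcal L$ is a linear space of structured matrices with a (possibly weighted) Frobenius norm. The product $Ex$ makes the problem nonconvex.

Global methods are known for unstructured matrices [4] and, without regularization, for block circulant matrices [3]. Beck, Ben-Tal and Kanzow [5] gave one for *simultaneously diagonalizable* (SD) structures, in which $\mathcal L$ consists of all the matrices diagonalized by a fixed unitary matrix. The problem then splits into one scalar problem per frequency.

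The splitting has two costs. The correction has as many parameters as the image has pixels, whereas a PSF usually occupies a small window. The scene must also be assumed to repeat or to be mirrored outside the field of view. Confining the correction to a window, or leaving the boundary unknown, couples the frequencies.

For the coupled problem one uses local methods, such as structured total least norm iterations [18, 20], alternating proximal methods [6] and variable projection [8, 9]. These seek stationary points. Convex relaxations of structured total least squares appear in [7, 17], and the one in [7] is exact under a regularity condition when the noise is small enough. The closest result that holds for all data comes from the theory of convolutional networks. Jagadeesan, Razenshteyn and Gunasekar [14] used polynomial factorization to prove that a semidefinite relaxation is exact for one-dimensional signals and an unweighted window. In our terms their result requires $A=0$.

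This paper determines the windows for which the coupled problem is tractable. Assign a variance $v_k$ to the $k$-th entry of the PSF correction, and let the nominal transfer function have positive real part. If $(v_k)$ is a positive definite sequence, as the triangular window is, the global solution can be computed in polynomial time. This holds in any dimension, for any data and for any linear observation of the blurred image. If the fixed profile of the window is not positive definite, the same problem is NP-hard, already when the observation only reweights the pixels. So an unweighted window gives a hard problem, while a triangular window on the same support gives an easy one.

The positive result rests on Perron–Frobenius theory. At a stationary point where the corrected transfer function has positive real part, this real part is a strictly subinvariant vector of a nonnegative matrix. That fact certifies global optimality, and gradient steps never leave the region in which it applies.

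Sign conditions have been used before to prove exactness of semidefinite relaxations [15, 21], and a Perron–Frobenius argument serves this purpose in optimal power flow [16]. Those conditions concern the matrices of the quadratic forms. Ours concerns a covariance matrix, which is typically of low rank. It is closer to the characterization of nonnegative reproducing kernels by Aronszajn and Smith [2].

Section 2 states the problem and lists the deblurring models it covers. Section 3 proves global optimality and derives the semidefinite program, and Section 4 analyzes the gradient method. The unweighted window is treated in Section 5 and the constrained problem in Section 6. Section 7 proves the hardness results, and Section 8 describes the algorithm. All the results concern the optimization problem; for the statistical bias of joint blur and image estimation see, e.g., [9].

### 1.1 Notation

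The Euclidean norm is $\|\cdot\|$, and the spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The conjugate transpose and the pseudoinverse of $X$ are $X^*$ and $X^+$. Moduli, real parts and inequalities of vectors are taken entrywise, while $\succeq$ is the semidefinite order. We write $\mathbf i=\sqrt{-1}$.

## 2 RSTLS with Correlated Eigenvalue Errors

### 2.1 Problem Formulation

Let $Q$ be an $N\times N$ unitary matrix whose set of rows is closed under complex conjugation. The discrete Fourier and cosine transforms have this property. Let $\mathcal L_Q$ be the set of *real* matrices $X$ for which $QXQ^*$ is diagonal. These matrices are normal and commute with each other.

Given $A,L,E_1,\dots,E_p\in\mathcal L_Q$, an arbitrary $M\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$ and $\rho>0$, we study

$$\text{(RSTLS):}\quad \min_{z\in\mathbb R^p,\ x\in\mathbb R^N} J(z,x)=\|z\|^2+\|MH(z)x-b\|^2+\rho\|Lx\|^2, \tag{2.1}$$

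where $H(z)=A+\sum_kz_kE_k$. The matrix $M$ describes what is observed of the blurred image.

Write $QAQ^*=\operatorname{diag}(\alpha)$, and let the $k$-th column of $B\in\mathbb C^{N\times p}$ be the diagonal of $QE_kQ^*$. The eigenvalue vector of $H(z)$ is then $h(z)=\alpha+Bz$. If $z$ is white noise, the errors in the eigenvalues have the covariance matrix

$$G=BB^*.$$

We use two assumptions.

**(A1)** The entries of $G$ are real and nonnegative.

**(A2)** $\operatorname{Re}\alpha>0$, or equivalently $A+A^T\succ0$.

### 2.2 Structures Arising in Image Deblurring

Index the pixels by $\mathbb Z_n^d$, so that $N=n^d$. A *window* is an even sequence $v_k\ge0$ supported in $\|k\|_\infty<n/2$. A PSF correction $e$ must vanish where $v$ does, and its cost is $\sum_ke_k^2/v_k$. The window is *positive definite* if

$$V(\phi)=\sum_kv_k\cos(k\cdot\phi)\ge0\quad\text{for all }\phi\in\mathbb R^d .$$

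The basic example is the triangular (Bartlett) window of integer radius $r$,

$$v_k=\sigma^2\prod_{j=1}^d\max\{0,1-|k_j|/r\}, \tag{2.2}$$

for which $V$ is a multiple of a product of Fejér kernels.

1. **Periodic boundary conditions.** Let $Q$ be the Fourier matrix and $E_k=\sqrt{v_k}\,T_k$, where $T_k$ is the cyclic shift by $k$. Then $e_k=\sqrt{v_k}z_k$, the eigenvalues of the correction are $\hat e(\omega)=\sum_ke_k\exp(-2\pi\mathbf i\,k\cdot\omega/n)$, and
$$G_{\omega\omega'}=V(2\pi(\omega-\omega')/n).$$
Thus (A1) holds for every positive definite window.

2. **Unknown boundary conditions [1].** Keep the same structure, and let $M$ select the pixels whose blurred values involve no wrap-around. Then $MH(z)$ is a rectangular banded multilevel Toeplitz matrix, and for $L=I$ no periodicity remains in the model. Missing pixels, downsampling and unequal noise variances are other choices of $M$.

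3. **Reflexive boundary conditions [13].** For a symmetric one-dimensional correction, the cosine transform gives the eigenvalues $\sum_ke_k\cos(k\phi_i)$, where $\phi_i=\pi i/n$. Hence $G_{ij}=\frac12\big(V(\phi_i-\phi_j)+V(\phi_i+\phi_j)\big)$, and positive definiteness again implies (A1). The same is true in $d$ dimensions if $e$ and $v$ are even in each coordinate.

4. **SD structures [5].** If the $E_k$ form an orthonormal basis of $\mathcal L_Q$, then $G=I$. For nonsingular $A$, moving its orthogonal polar factor into $M$ leaves this structure unchanged and produces (A2).

Assumption (A2) holds for a Gaussian PSF that is periodized or multiplied by (2.2). If a nonnegative even PSF has a positive transfer function and $v$ is proportional to it, as in a photon noise model, then both assumptions hold. Assumption (A2) generally fails for motion and defocus blurs, although a *known* factor of the blur can always be included in $M$. Zero boundary conditions are not covered.

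## 3 Global Solution of the RSTLS Problem

### 3.1 Elimination of the Image

We first remove $x$ by variable projection [11]. Let $\Pi$ be the orthogonal projector onto $(M\operatorname{Null}(L))^\perp$, and put

$$K=\rho^{-1/2}\,\Pi ML^+,\qquad c=\Pi b,\qquad C(z)=I+KH(z)H(z)^TK^T,$$

$$F(z)=\|z\|^2+c^TC(z)^{-1}c .$$

The function $F$ is smooth and coercive, and we denote its minimum by $F^*$. With each $z$ we associate

$$\lambda=C(z)^{-1}c,\qquad D=\operatorname{diag}(|QK^T\lambda|^2),\qquad g=z-B^*Dh(z). \tag{3.1}$$

Conjugate rows of $Q$ give equal entries of $D$, conjugate entries of $h$ and conjugate rows of $B$. Therefore $g$ and $B^*DB$ are real. Finally, let

$$G_{\max}=\max_iG_{ii},\qquad \chi=G_{\max}\|K\|_2^2\|c\|^2 .$$

Note that $|(By)_i|^2\le G_{\max}\|y\|^2$ for all $y$ and $i$.

**Lemma 3.1** *We have $J(z,x)\ge F(z)$ for all $z,x$. If $H=H(z)$ or $L$ is nonsingular, then $\min_xJ(z,x)=F(z)$, and every minimizer satisfies $\sqrt\rho\,Lx=H^TK^T\lambda$.*

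**Proof:** Write $x=x_0+\rho^{-1/2}L^+u$, where $x_0\in\operatorname{Null}(L)$ and $u=\sqrt\rho\,Lx$. The matrix $H$ commutes with $L^+$ and maps $\operatorname{Null}(L)$ into itself. Thus

$$\|MHx-b\|\ge\|\Pi(MHx-b)\|=\|KHu-c\| .$$

If $H$ or $L$ is nonsingular, then $H$ maps $\operatorname{Null}(L)$ onto itself, and a suitable $x_0$ gives equality. The function $\|KHu-c\|^2+\|u\|^2$ has the minimum $c^TC(z)^{-1}c$. Its only minimizer is $u=H^TK^T\lambda$, which lies in the range of $L$. $\square$

**Lemma 3.2** *We have $\nabla F(z)=2g$, and for all $z,y\in\mathbb R^p$:*

*(i). $F(z+y)\ge F(z)+2g^Ty+y^T(I-B^*DB)y$.*

*(ii). $F(z+y)\le F(z)+2g^Ty+(1+3\chi)\|y\|^2$.*

*(iii). $F(0)\le2(1+\chi)F^*$.*

**Proof:** (i). Every real positive definite matrix $C'$ satisfies

$$c^TC'^{-1}c\ge2\lambda^Tc-\lambda^TC'\lambda . \tag{3.2}$$

Taking $C'=C(z+y)$ and writing $h=h(z)$, we get

$$F(z+y)\ge\|z+y\|^2+2\lambda^Tc-\|\lambda\|^2-(h+By)^*D(h+By), \tag{3.3}$$

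with equality at $y=0$. Expanding the right-hand side gives (i) and the formula for the gradient.

(ii). Let $\delta=By$, and let dots denote derivatives in the direction $y$ at an arbitrary point. The second derivative of $c^TC^{-1}c$ is

$$2\lambda^T\dot CC^{-1}\dot C\lambda-\lambda^T\ddot C\lambda,\qquad\text{and}\qquad\lambda^T\ddot C\lambda=2\delta^*D\delta .$$

Put $X=KQ^*\operatorname{diag}(h)$, so that $C=I+XX^*$. Since $\dot C=KQ^*\operatorname{diag}(2\operatorname{Re}(\bar h_i\delta_i))QK^T$, we can write $\dot C\lambda=X\zeta$ with $|\zeta_i|^2\le4D_{ii}|\delta_i|^2$. As $X^*C^{-1}X\preceq I$, the second derivative is at most $6\delta^*D\delta$. This is at most $6\chi\|y\|^2$, because $\operatorname{tr}D=\|K^T\lambda\|^2\le\|K\|_2^2\|c\|^2$. Taylor's formula gives (ii).

(iii). A minimizer $z$ has $\|z\|^2\le F(0)\le\|c\|^2$. Hence $|h_i|^2\le2|\alpha_i|^2+2G_{\max}\|c\|^2$, which implies $C(z)\preceq2(1+\chi)C(0)$. $\square$

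### 3.2 Optimality, Uniqueness and Attainment

By Lemma 3.2 (i), a stationary point is a global minimizer if $B^*DB\preceq I$. The next lemma derives this matrix inequality from signs alone.

**Lemma 3.3 (Certificate of Optimality)** *Assume (A1). Suppose that at the point $z$, for some $\gamma>0$,*

$$\operatorname{Re}h>0\quad\text{and}\quad\operatorname{Re}(\alpha+Bg)\ge\gamma\operatorname{Re}h .$$

*Then $I-B^*DB\succeq\gamma I$ and $F(z)-F^*\le\|g\|^2/\gamma$.*

**Proof:** By (3.1), $GDh=B(z-g)=h-\alpha-Bg$. The matrix $GD$ is real, so

$$GD\operatorname{Re}h=\operatorname{Re}h-\operatorname{Re}(\alpha+Bg)\le(1-\gamma)\operatorname{Re}h .$$

Let $R=\operatorname{diag}(\operatorname{Re}h)$. The matrix $R^{-1}GDR$ has nonnegative entries and row sums at most $1-\gamma$. Hence the spectral radius of $GD$ is at most $1-\gamma$. The symmetric matrix $B^*DB$ has the same nonzero eigenvalues as $BB^*D=GD$, which proves the first claim. The second follows by minimizing $2g^Ty+\gamma\|y\|^2$ in Lemma 3.2 (i). $\square$

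To reach points with such signs, we use the closed convex cone

$$\mathcal K=\{z\in\mathbb R^p:\operatorname{Re}Bz\ge0\}.$$

**Lemma 3.4 (Invariance of the Cone)** *Assume (A1) and (A2), and let $\tau=1/(1+3\chi)$. If $z\in\mathcal K$, then $z-\tau g\in\mathcal K$ and $F(z-\tau g)\le F(z)-\tau\|g\|^2$.*

**Proof:** On $\mathcal K$ we have $\operatorname{Re}h\ge\operatorname{Re}\alpha>0$. Therefore

$$\operatorname{Re}B(z-\tau g)=(1-\tau)\operatorname{Re}Bz+\tau GD\operatorname{Re}h\ge0 .$$

The decrease of $F$ is Lemma 3.2 (ii) with $y=-\tau g$. $\square$

Under (A2) put $\alpha_{\min}=\min_i\operatorname{Re}\alpha_i$ and $\nu=\sqrt{G_{\max}}\,\|c\|/\alpha_{\min}$. If $z\in\mathcal K$ and $F(z)\le F(0)$, then $\|z\|\le\|c\|$, and so

$$\operatorname{Re}\alpha\le\operatorname{Re}h(z)\le(1+\nu)\operatorname{Re}\alpha . \tag{3.4}$$

**Theorem 3.1** *Assume (A1) and (A2). Then:*

*(i). $F$ has exactly one stationary point $z^*$ with $\operatorname{Re}h(z^*)>0$. It lies in $\mathcal K$, and*

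$$F(z)\ge F(z^*)+\frac{\|z-z^*\|^2}{1+\nu}\quad\text{for all }z\in\mathbb R^p. \tag{3.5}$$

*(ii). The optimal solutions of (2.1) are the pairs $(z^*,x)$ in which $x$ minimizes the convex quadratic $J(z^*,\cdot)$. The minimum is attained, and the solution is unique if and only if $\operatorname{Null}(M)\cap\operatorname{Null}(L)=\{0\}$.*

**Proof:** (i). Let $z^*$ minimize $F$ over $\mathcal K$. Lemma 3.4 forces $g=0$ at $z^*$. By (3.4), Lemma 3.3 applies with $\gamma=1/(1+\nu)$, and Lemma 3.2 (i) gives (3.5). At any stationary point with $\operatorname{Re}h>0$, Lemma 3.3 applies with $\gamma=\min_i\operatorname{Re}\alpha_i/\operatorname{Re}h_i$. Such a point is a global minimizer, so it equals $z^*$.

(ii). The matrix $H(z^*)$ is nonsingular, so Lemma 3.1 and (3.5) describe the optimal set. The minimizer $x$ is unique exactly when $MH(z^*)$ is injective on $\operatorname{Null}(L)$. This gives the stated condition, since $H(z^*)$ maps that space bijectively onto itself. $\square$

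**Example 1:** The assumptions do not exclude other local minimizers. Let $N=p=m=1$, $M=L=E_1=\rho=1$, $A=0.1$ and $b^2=3.6$. In terms of $h=0.1+z$,

$$g=h-0.1-\frac{3.6\,h}{(1+h^2)^2}.$$

This vanishes at $h=1$, so $z^*=0.9$. It is negative at $h=-1$ and positive at $h=-0.5$, so a nonglobal local minimizer lies between these values.

### 3.3 An Exact Semidefinite Program

For $z\in\mathbb R^p$ and a real symmetric matrix $Z$, define the affine expression

$$W(z,Z)=AA^T+\sum_kz_k(E_kA^T+AE_k^T)+\sum_{k,l}Z_{kl}E_kE_l^T ,$$

and consider

$$\min_{z,Z,s}\left\{\operatorname{tr}Z+s:\ \begin{pmatrix}1&z^T\\z&Z\end{pmatrix}\succeq0,\ \begin{pmatrix}s&c^T\\c&I+KW(z,Z)K^T\end{pmatrix}\succeq0\right\}. \tag{3.6}$$

**Theorem 3.2** *Assume (A1) and (A2).*

*(i). Problem (3.6) has the value $F^*$, and its only solution has $z=z^*$ and $Z=z^*z^{*T}$.*

*(ii). Let $A,L,M,b,\rho$ be rational, and let each $E_k$ be a rational matrix times the square root of a positive rational. Then (2.1) can be solved within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

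**Proof:** (i). Let $(z,Z,s)$ be feasible and $Y=Z-zz^T\succeq0$. Then $W(z,Z)\in\mathcal L_Q$ has the nonnegative eigenvalues $|h_i(z)|^2+(BYB^*)_{ii}$. Apply (3.2) to $C'=I+KW(z,Z)K^T$, with $\lambda$ and $D$ taken at $z^*$. Writing $S=I-B^*DB\succeq I/(1+\nu)$, we obtain

$$\operatorname{tr}Z+s\ge F^*+(z-z^*)^TS(z-z^*)+\operatorname{tr}(SY)\ge F^*+\frac{\|z-z^*\|^2+\operatorname{tr}Y}{1+\nu}. \tag{3.7}$$

The value $F^*$ is attained with $z=z^*$ and $Y=0$.

(ii). If $c=0$, then $z^*=0$, so let $c\ne0$. Add to (3.6) the constraint $\operatorname{tr}Z+s\le\|c\|^2+2p+2$, which the solution satisfies. The feasible set is now explicitly bounded and contains the ball of radius $1/4$ about $(0,I,\|c\|^2+1)$. Rescaling the variables removes the square roots. For a rational semidefinite program with known inner and outer balls, the ellipsoid method finds a feasible $\delta$-optimal point in time polynomial in the length of these data and $\log(1/\delta)$ [12].

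By (3.7) this point has $\|z-z^*\|^2\le(1+\nu)\delta$. Lemma 3.2 (ii) then gives $F(z)-F^*\le(1+3\chi)(1+\nu)\delta$. Moreover, $H(z)$ is nonsingular once $G_{\max}(1+\nu)\delta<\alpha_{\min}^2$, and then $x$ is found by linear least squares.

It remains to bound the precision. We have $G_{\max}=\|\sum_kE_kE_k^T\|_2$, and $\alpha_{\min}$ is the least eigenvalue of the rational positive definite matrix $(A+A^T)/2$. With Lemma 3.2 (iii), this shows that $G_{\max}$, $\chi$, $\nu$, $1/\alpha_{\min}$ and $1/F^*$ are at most exponential in a polynomial of the input length. Hence $\log(1/\delta)$ can be taken polynomial. $\square$

## 4 A Gradient Method that Finds the Global Solution

Problem (3.6) is too large for images, but there is no need to form it. Consider the iteration

$$z^0=0,\qquad z^{k+1}=z^k-\frac{g(z^k)}{1+3\chi}. \tag{4.1}$$

**Theorem 4.1** *Under (A1) and (A2), the iterates (4.1) converge to $z^*$, and*

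$$F(z^k)-F^*\le\left(1-\frac1{4(1+3\chi)(1+\nu^2)}\right)^k\big(F(0)-F^*\big).$$

**Proof:** By Lemma 3.4, every iterate lies in $\mathcal K$ and satisfies (3.4). We show that every iterate also satisfies an inequality of Polyak's type [19]:

$$F(z)-F^*\le4(1+\nu^2)\|g\|^2 . \tag{4.2}$$

Case I: $\sqrt{G_{\max}}\|g\|\ge\alpha_{\min}/2$. Then $F(z)-F^*\le\|c\|^2\le4\nu^2\|g\|^2$.

Case II: $\sqrt{G_{\max}}\|g\|<\alpha_{\min}/2$. Then

$$\operatorname{Re}(\alpha+Bg)\ge\tfrac12\operatorname{Re}\alpha\ge\frac{\operatorname{Re}h}{2(1+\nu)},$$

and Lemma 3.3 gives $F(z)-F^*\le2(1+\nu)\|g\|^2$.

This proves (4.2). Combining it with the decrease in Lemma 3.4 gives the rate, and (3.5) gives $z^k\to z^*$. $\square$

In deblurring $\alpha_{\min}$ may be tiny. A shift removes it from the bound.

**Theorem 4.2** *Assume (A1), $A+A^T\succeq0$, $M\ne0$ and that $L$ is nonsingular. Let $0<\varepsilon\le1$, and run (4.1) with $A$ replaced by $A+\delta I$, where $\delta=\varepsilon/(2\|K\|_2)$. If*

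$$k\ge4(1+3\chi)\left(1+\frac{4\chi}{\varepsilon^2}\right)\ln\frac{2(1+\chi)}{\varepsilon},$$

*then, in the original problem, $\min_xJ(z^k,x)$ is at most $(1+\varepsilon)^3$ times the optimal value.*

**Proof:** Mark the shifted quantities by the subscript $\delta$. For $u\in\mathbb C$ we have $|u\pm\delta|^2\le(1+\varepsilon)|u|^2+(1+1/\varepsilon)\delta^2$, and $(1+1/\varepsilon)\delta^2\|K\|_2^2\le\varepsilon$. Hence $C_\delta\preceq(1+\varepsilon)C$ and $C\preceq(1+\varepsilon)C_\delta$. So $F$ and $F_\delta$ differ everywhere by a factor of at most $1+\varepsilon$.

The shifted problem satisfies (A2), with the same $\chi$ and with $\nu^2\le4\chi/\varepsilon^2$. Theorem 4.1 and Lemma 3.2 (iii) give $F_\delta(z^k)\le(1+\varepsilon)F_\delta^*$. Therefore $F(z^k)\le(1+\varepsilon)^3F^*$, and Lemma 3.1 finishes the proof. $\square$

**Remark 4.1** *Take unknown boundary conditions, $L=I$, pixel values $|b_j|\le1$ and the window (2.2) with $\sigma^2=1/m$. Then $\chi\le r^d/\rho$. The number of steps in Theorem 4.2 is therefore bounded independently of the image size and of the conditioning of $A$.*

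**Remark 4.2** *For nonsingular $L$, the same shift extends Theorem 3.2 (ii) to the case $A+A^T\succeq0$.*

## 5 The RSTLS Problem with an Unweighted Window

The *flat* window has $v_k=\sigma^2$ for $\|k\|_\infty<r$ and $v_k=0$ otherwise. It gives the unweighted Frobenius norm: the cost of a correction $E$ is $\|E\|_F^2$ if $\sigma^2=1/N$, and it is $\|ME\|_F^2$ if $M$ selects $m$ pixels and $\sigma^2=1/m$. For $r\ge2$ this window is not positive definite. The triangular window nevertheless approximates it within a constant factor.

**Theorem 5.1** *Consider the periodic structure with any $M$, and assume (A2). Let $(e,x)$ be optimal for the window (2.2). In the problem with the flat window and the same $r$ and $\sigma$, the pair $(e,x)$ has at most $2^d+1$ times the optimal value.*

**Proof:** Let $z^*,h,\lambda,D,G,F^*$ refer to the triangular problem and its solution. The flat objective at $(e,x)$ is at most $F^*$. It suffices to bound the flat objective from below by $\theta F^*$, where $\theta=1/(2^d+1)$.

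For a correction $f$ let $\|f\|_D=\|D^{1/2}\hat f\|$. This seminorm is invariant under translations of $f$. Since $B^*DB\preceq I$, we have $\|f\|_D^2\le\sum_kf_k^2/v_k$ with $v$ as in (2.2).

The cube $\|k\|_\infty<r$ splits into at most $2^d$ boxes with at most $r$ points per side. Each box can be translated into $\|k\|_\infty\le r/2$, where $v_k\ge2^{-d}\sigma^2$. The triangle and Cauchy–Schwarz inequalities give

$$\|f\|_D\le2^d\|f\|/\sigma\quad\text{for every }f\text{ supported in the cube}. \tag{5.1}$$

Put $u=D^{1/2}h$ and $P=D^{1/2}GD^{1/2}$, so that $0\preceq P\preceq I$. Stationarity gives $\|z^*\|^2=u^*Pu$ and $D^{1/2}\alpha=(I-P)u$. Since $(I-P)^2\preceq I-P$,

$$\alpha^*D\alpha\le\|u\|^2-\|z^*\|^2 . \tag{5.2}$$

We also have $\lambda^Tc=\|\lambda\|^2+\|u\|^2$ and $F^*=\|z^*\|^2+\|\lambda\|^2+\|u\|^2$.

Now use Lemma 3.1, (3.2) with $\theta\lambda$ in place of $\lambda$, and (5.1). The flat objective at a correction $f$ is at least

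$$\frac{\|f\|^2}{\sigma^2}+2\theta\lambda^Tc-\theta^2\|\lambda\|^2-\theta^2\left(\sqrt{\alpha^*D\alpha}+2^d\frac{\|f\|}\sigma\right)^2 .$$

By the Cauchy–Schwarz inequality, the last subtracted term is at most $\theta\,\alpha^*D\alpha+\|f\|^2/\sigma^2$. By (5.2), the whole expression is at least $\theta(\|\lambda\|^2+\|u\|^2+\|z^*\|^2)=\theta F^*$. $\square$

## 6 Solution of the Constrained Problem

For $\beta>0$, consider

$$\text{(CSTLS):}\quad\inf_{z,x}\{\|z\|^2+\|MH(z)x-b\|^2:\ \|Lx\|^2\le\beta\}. \tag{6.1}$$

For $\rho>0$ let $(z_\rho,x_\rho)$ solve (2.1), and let $q(\rho)$ be the optimal value of (2.1) minus $\rho\beta$. As in [5], uniqueness leads to strong duality.

**Theorem 6.1 (Strong Duality)** *Assume (A1) and (A2). The value of (6.1) is $\sup_{\rho>0}q(\rho)$. If $\|Lx_\rho\|^2\ge\beta$ for some $\rho>0$, then $\|Lx_{\rho^*}\|^2=\beta$ for some $\rho^*>0$, and $(z_{\rho^*},x_{\rho^*})$ solves (6.1).*

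**Proof:** By weak duality, $q(\rho)$ is at most the value of (6.1). The function $F$ is jointly continuous in $(\rho,z)$, and its unique minimizer $z_\rho$ lies in the fixed ball $\|z\|\le\|c\|$. Hence $z_\rho$ is continuous in $\rho$. By Lemma 3.1, $\|Lx_\rho\|^2$ is well defined and continuous. It is at most $\|b\|^2/\rho$.

If $\|Lx_\rho\|^2\ge\beta$ for some $\rho$, the intermediate value theorem provides $\rho^*$. The corresponding pair is feasible and has the objective value $q(\rho^*)$, so it is optimal. Otherwise every pair $(z_\rho,x_\rho)$ is feasible, with objective value at most $q(\rho)+\rho\beta$, and we let $\rho\to0$. $\square$

## 7 NP-Hardness without the Assumptions

A *profile* is a bounded even function $w:\mathbb R^d\to[0,\infty)$, not identically zero, that is continuous on an open convex set $\Omega\subseteq(-1,1)^d$ and vanishes outside $\Omega$. Its values at rational points are assumed to be rational and computable in polynomial time. Its Fourier transform is $\hat w(\xi)=\int w(s)\cos(2\pi s\cdot\xi)\,ds$.

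Let RSTLS$(w)$ be problem (2.1) with the periodic structure and the window $v_k=\sigma^2w(k/r)$. The input consists of integers $n>2r$ and rational $\sigma^2,A,L,M,b,\rho$.

**Theorem 7.1** *Fix $d\ge1$, a profile $w$ and $0<\theta<1$. Consider the instances of RSTLS$(w)$ in which $L=I$, $\rho=1$, $M$ is diagonal with $\|M-I\|_2\le\theta$, and the PSF of $A$ is supported on the window and the origin. Computing the optimal value within a factor $1+1/N$ is NP-hard in each of the following cases.*

*(i). $\hat w$ takes a negative value, and $A$ is restricted by $\|A-aI\|_2\le\theta a$ for some $a>0$.*

*(ii). $w$ is arbitrary, and $A$ is restricted by $A+A^T\succeq-\theta\|A\|_2I$.*

**Proof:** We reduce from the maximum cut problem for simple graphs, which is NP-hard [10]. Each vertex becomes a group of four frequencies with two optimal states, and $M$ couples the groups along the edges.

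Let the graph have $\ell$ vertices and the edge set $\mathcal E$. By adding isolated vertices we may take $\ell$ large. The constant $c_0>0$ and the constants in $O(\cdot)$ depend only on $d$ and $w$. Put

$$\varphi=\ell^{-1},\qquad\kappa=\ell^{-10},\qquad\varepsilon=\ell^{-18},\qquad r=\ell^{76}.$$

**Step 1: Four frequencies.** The function $f=\hat w/\hat w(0)$ is continuous and tends to zero at infinity. Let $\varsigma=1$ in case (i) and $\varsigma=-1$ in case (ii). Choose a nonzero $\eta\in\mathbb Q^d$ with $\varsigma f(2\eta)<0$. There is an odd $j\ge3$ with

$$f((j-1)\eta)\ne\varsigma f((j+1)\eta),$$

since otherwise $|f(2k\eta)|$ would have the same positive value for all $k\ge1$.

Fix an integer $q>2$ with $q\eta\in\mathbb Z^d$. Let $n=qr$, choose $\sigma$ so that $\sum_kv_k=1$, and write $G(\omega)=V(2\pi\omega/n)$. For fixed $\xi$, the number $G(q\xi)$ is a ratio of Riemann sums and tends to $f(\xi)$ as $\ell\to\infty$. Define

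$$(o_1,o_2,o_3,o_4)=(q\eta,-q\eta,qj\eta,-qj\eta),\qquad\Gamma_{kl}=\bar s_k\,G(o_k-o_l)\,s_l ,$$

where $s=(1,1,1,1)$ in case (i) and $s=(\mathbf i,-\mathbf i,\mathbf i,-\mathbf i)$ in case (ii).

The matrix $\Gamma$ is real, has unit diagonal, and is invariant under the index permutation $(12)(34)$. Its limit is positive definite, because distinct exponentials are linearly independent on an open set where $w>0$. So for large $\ell$, with $\gamma=-\Gamma_{12}$,

$$\Gamma\succeq c_0I,\qquad c_0\le\gamma\le1-c_0,\qquad|\Gamma_{31}-\Gamma_{32}|\ge c_0 . \tag{7.1}$$

**Step 2: A function with two optimal states.** Let $a=2\gamma/(1+\gamma)$ and

$$a_1=a_2=a,\quad a_3=a_4=a+\mathbf i\varphi,\qquad\beta_1=\beta_2=\frac9{1+\gamma},\quad\beta_3=\beta_4=\kappa .$$

For $t\in\mathbb C^4$ define

$$\zeta_k(t)=\frac1{1+|a_k+t_k|^2},\qquad U(t)=t^*\Gamma^{-1}t+\sum_{k=1}^4\beta_k\zeta_k(t).$$

Let $U^*=\min U$, and let $U_0$ be $U$ without the summands $k=3,4$.

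Write $t_1=y_0+y$ and $t_2=y_0-y$. Block elimination gives

$$t^*\Gamma^{-1}t=\frac{2|y_0|^2}{1-\gamma}+\frac{2|y|^2}{1+\gamma}+\Lambda(t).$$

Here $\Lambda$ is a Hermitian form, with eigenvalues at least $1/4$, in the two quantities

$$t_k-\frac{\Gamma_{k1}+\Gamma_{k2}}{1-\gamma}\,y_0-\frac{\Gamma_{k1}-\Gamma_{k2}}{1+\gamma}\,y,\qquad k=3,4 .$$

Put $R_k=|a+t_k|^2$ for $k=1,2$. We use $R_1+R_2=2|a+y_0|^2+2|y|^2$ and the identity $9/(1+R)=5-R+(R-2)^2/(1+R)$. The terms in $|y|^2$ cancel, leaving

$$U_0(t)=\text{const}+\frac{4\gamma}{1-\gamma^2}|a+y_0-1|^2+\frac1{1+\gamma}\sum_{k=1}^2\frac{(R_k-2)^2}{1+R_k}+\Lambda(t). \tag{7.2}$$

The nonconstant terms vanish exactly when $a+y_0=1$, $y=\pm\mathbf i$ and $\Lambda=0$. This defines two minimizers $t^+$ and $t^-$ of $U_0$, which the permutation $(12)(34)$ exchanges.

Suppose that $U(t)\le U^*+\kappa$. Then $U_0(t)\le\min U_0+3\kappa$. By (7.2), the numbers $a+y_0-1$ and $R_k-2$ are $O(\sqrt\kappa)$. Considering $R_1\pm R_2$ shows that $|y|^2-1$ and $\operatorname{Re}y$ are also $O(\sqrt\kappa)$. Together with $\Lambda\le3\kappa$, this proves

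$$U(t)\le U^*+\kappa\quad\Longrightarrow\quad\min_\pm\|t-t^\pm\|=O(\sqrt\kappa). \tag{7.3}$$

Since $U$ is invariant under $(12)(34)$, it has an exact minimizer within $O(\sqrt\kappa)$ of each of $t^+$ and $t^-$.

By (7.1), $t_3^\pm=t_4^\mp=c_1\pm\mathbf ic_2$, where $c_1,c_2$ are real and bounded and $|c_2|\ge c_0/2$. Thus

$$\zeta_\pm:=\zeta_3(t^\pm)=\zeta_4(t^\mp)=\frac1{1+(a+c_1)^2+(\varphi\pm c_2)^2}.$$

The difference $\Delta=|\zeta_+-\zeta_-|=4\varphi|c_2|\zeta_+\zeta_-$ is at least a constant times $\ell^{-1}$.

**Step 3: Placing the vertices.** Let $\mathcal O=\{o_1,\dots,o_4\}$ and

$$\mathcal B=\{\omega\in\mathbb Z_n^d:|G(\omega)|>\varepsilon^2\}+\mathcal O+\mathcal O+\mathcal O+\mathcal O .$$

Parseval's identity gives $\sum_\omega G(\omega)^2=N\sum_kv_k^2=O(1)$, so $|\mathcal B|=O(\varepsilon^{-4})$.

Choose $\xi_1,\dots,\xi_\ell\in\mathbb Z_n^d$ one at a time so that $\sum_um_u\xi_u\notin\mathcal B$ for all integers $m_u$ with $1\le\sum_u|m_u|\le4$. An equation $m_u\xi_u=\omega$ with $1\le|m_u|\le4$ has at most $4^d$ solutions. Each choice must therefore avoid only $O(\ell^3\varepsilon^{-4})=O(\ell^{75})<N$ points.

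Let $\mathcal A$ be the union of the $2\ell$ groups $\pm\xi_u+\mathcal O$. We claim two properties.

(a) If $\omega,\omega'$ belong to different groups, then $|G(\omega-\omega')|\le\varepsilon^2$. In particular, the groups are disjoint.

(b) For $u\ne u'$, the equation $\omega-\omega'=\xi_u-\xi_{u'}+2o_3$ has exactly two solutions in $\mathcal A^2$. They are $(\xi_u+o_3,\ \xi_{u'}+o_4)$ and $(-\xi_{u'}-o_4,\ -\xi_u-o_3)$.

Property (a) follows from the definition of $\mathcal B$, as $\mathcal O=-\mathcal O$. In (b), the choice of the $\xi$'s forces their coefficients to cancel. The remaining equation $o_k-o_l=2o_3$ has, for large $n$, only the solution $(k,l)=(3,4)$.

By (a), the principal submatrix $G_{\mathcal A}$ is within $8\ell\varepsilon^2$ in spectral norm of its block diagonal part. In particular $G_{\mathcal A}\succeq(c_0/2)I$.

Let $\psi$ be a vector on $\mathcal A$ with $\psi(-\omega)=\overline{\psi(\omega)}$. The cheapest correction with $\hat e=\psi$ on $\mathcal A$ is real and costs $\psi^*G_{\mathcal A}^{-1}\psi$. We call it the *interpolant* of $\psi$. Its eigenvalue vector is $G_{\cdot\mathcal A}G_{\mathcal A}^{-1}\psi$. Each entry of this vector is $O(\|\psi\|)$, because $G_{\max}=1$.

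**Step 4: The instance.** Prescribe $\alpha(\xi_u+o_k)=s_ka_k$, with conjugate values at the opposite frequencies.

In case (i), let $A$ be $aI$ plus the interpolant of $\alpha-a$. Then $\|A-aI\|_2=O(\varphi\sqrt\ell)$. In case (ii), let $A$ be the interpolant of $\alpha$. Since $G$ is real and $|\operatorname{Re}\alpha|\le\varphi$ on $\mathcal A$, we get $\|A+A^T\|_2=O(\varphi\sqrt\ell)$, while $\|A\|_2\ge a$. As $a\ge c_0$, the restriction on $A$ holds in both cases for large $\ell$, even with $\theta/2$.

Let $b_0$ be the real vector for which $Qb_0$ equals $\sqrt{\beta_k}$ at $\pm(\xi_u+o_k)$ and zero elsewhere. Then $\|b_0\|^2=O(\ell)$. Let $S$ be the diagonal matrix with entries

$$S_{ii}=\sum_{(u,u')}\cos\frac{2\pi\,i\cdot(\xi_u-\xi_{u'}+2o_3)}n,\qquad i\in\mathbb Z_n^d,$$

where the sum runs over ordered pairs of adjacent vertices. Thus $\|S\|_2\le\ell^2$. Finally put

$$M=(I+\varepsilon S)^{-1/2},\qquad b=Mb_0 .$$

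Then $\|M-I\|_2=O(\ell^{-16})$.

**Step 5: The optimal value.** Fix a correction $e$. Let $t^{(u)}=(\bar s_k\hat e(\xi_u+o_k))_{k=1}^4$ and $\lambda_0=(I+HH^T)^{-1}b_0$. Uniformly in $e$,

$$\begin{aligned}\min_x\{\|M(Hx-b_0)\|^2+\|x\|^2\}&=b_0^T(I+HH^T+\varepsilon S)^{-1}b_0\\&=b_0^T\lambda_0-\varepsilon\lambda_0^TS\lambda_0+O(\varepsilon^2\ell^5).\end{aligned}$$

The vector $Q\lambda_0$ equals $\sqrt{\beta_k}\,\zeta_k(t^{(u)})$ at $\pm(\xi_u+o_k)$ and zero elsewhere. Hence $b_0^T\lambda_0=2\sum_{u,k}\beta_k\zeta_k(t^{(u)})$. By (b),

$$\lambda_0^TS\lambda_0=2\kappa\Theta,\qquad\Theta=\sum_{(u,u')}\zeta_3(t^{(u)})\,\zeta_4(t^{(u')})\in[0,\ell^2].$$

The vectors $t^{(u)}\in\mathbb C^4$ can be prescribed freely. The least cost of doing so is $2\sum_ut^{(u)*}\Gamma^{-1}t^{(u)}$, up to a factor $1+O(\ell\varepsilon^2)$. With or without this factor, the cost is $O(\ell)$ at a minimizer, by comparison with $e=0$. The optimal value is therefore

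$$\mathrm{OPT}=\min_{t^{(1)},\dots,t^{(\ell)}}\Big\{2\sum_uU(t^{(u)})-2\varepsilon\kappa\Theta\Big\}+O(\ell^{-31}). \tag{7.4}$$

Suppose that each $t^{(u)}$ is within $O(\sqrt\kappa)$ of $t^+$ or $t^-$. The signs define a cut. Up to $O(\sqrt\kappa)$, an uncut edge contributes $2\zeta_+\zeta_-$ to $\Theta$, and a cut edge contributes $\zeta_+^2+\zeta_-^2$. So

$$\Theta=2|\mathcal E|\zeta_+\zeta_-+\Delta^2\cdot(\text{size of the cut})+O(\ell^{-3}).$$

Every cut is realized in this way by exact minimizers of $U$. Conversely, a minimizer in (7.4) satisfies $\sum_u(U(t^{(u)})-U^*)\le\varepsilon\kappa\ell^2\le\kappa$, so by (7.3) it defines a cut. It follows that

$$\mathrm{OPT}=2\ell U^*-4\varepsilon\kappa|\mathcal E|\zeta_+\zeta_--2\varepsilon\kappa\Delta^2\cdot\mathrm{MAXCUT}+O(\ell^{-31}).$$

The coefficient $2\varepsilon\kappa\Delta^2$ is at least a constant times $\ell^{-30}$. The number $U^*$ can be computed to within $\ell^{-32}$ by a polynomial-size grid search in a bounded subset of $\mathbb C^4$. Since $\mathrm{OPT}=O(\ell)$ and $N\ge\ell^{76}$, a value within a factor $1+1/N$ of OPT determines MAXCUT.

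The construction takes polynomial time and needs only finite precision. In Step 3, any set between $\{|G|>\varepsilon^2\}$ and $\{|G|>\varepsilon^2/2\}$ may be used. The PSF of $A$, the diagonal of $M$ and the vector $b$ may be rounded to polynomially many bits. Indeed, optimal pairs satisfy $\|z\|^2+\|x\|^2\le\|b\|^2$, so rounding changes OPT by at most a polynomial in $N$ times the rounding error. $\square$

Theorems 3.2 and 7.1 together classify all profiles.

**Theorem 7.2 (Dichotomy)** *Fix a profile $w$, and consider RSTLS$(w)$ with arbitrary $M$ and with $A+A^T\succ0$.*

*(i). If $\hat w\ge0$, the problem can be solved within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii). Otherwise, approximating its value within a factor $1+1/N$ is NP-hard.*

**Proof:** (i). If a bounded integrable function has a nonnegative Fourier transform, that transform is integrable. So $w$ agrees almost everywhere with a continuous positive definite function $\tilde w$. By continuity, $\tilde w=w$ on $\Omega$ and $\tilde w=0$ outside $\overline\Omega$. Since $\Omega$ is convex, $\tilde w$ vanishes on its boundary as well, and thus $w=\tilde w$. The sequence $w(k/r)$ is then positive definite, so $V\ge0$. Hence (A1) holds and Theorem 3.2 applies.

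(ii). The matrices in Theorem 7.1 (i) satisfy $A+A^T\succ0$. $\square$

**Remark 7.1** *By Remark 4.2 and Theorem 7.1 (ii), the condition on $A$ is also sharp. For $\hat w\ge0$ and $L=I$, the problem is tractable when $A+A^T\succeq0$, and it is NP-hard under any fixed relative violation of this inequality. Both reductions use pixelwise weights. We do not classify the subproblem in which $M$ is exactly $I$.*

## 8 Implementation

The following procedure combines iteration (4.1) with the stopping rule supplied by Lemma 3.3.

**Algorithm WINDOW-RSTLS**

**input:** data of (2.1) satisfying (A1) and (A2), and a tolerance $\varepsilon>0$.

**output:** a pair $(z,x)$ whose objective value is within $\varepsilon$ of the global minimum.

Step 1. Set $z=0$ and $\tau=1/(1+3\chi)$.

Step 2. Compute $h=\alpha+Bz$ and solve $C(z)\lambda=c$.

Step 3. Compute $D$ and $g$ by (3.1), and set $\gamma=\min_i\operatorname{Re}(\alpha+Bg)_i/\operatorname{Re}h_i$.

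Step 4. If $\gamma\le0$ or $\|g\|^2>\varepsilon\gamma$, replace $z$ by $z-\tau g$ and return to Step 2.

Step 5. Return $z$ and a minimizer $x$ of $\|MH(z)x-b\|^2+\rho\|Lx\|^2$.

By Theorem 4.1, $g$ tends to zero and $\gamma$ tends to a positive limit, so the algorithm stops. Lemmas 3.1 and 3.3 certify its output. These statements assume that the linear systems are solved exactly.

For the convolution structures of Section 2.2, products with $Q$, $B$ and $B^*$ are fast transforms. If $M=I$, the system in Step 2 is diagonalized by $Q$, and one iteration takes $O(N\log N)$ operations. For other $M$, Step 2 is an ordinary Tikhonov problem with a known blur. With unknown boundary conditions and $L=I$, its matrix has condition number at most $1+\|H(z)\|_2^2/\rho$ and can be applied by fast Fourier transforms.
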